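\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\textbf{The Price of Modularity in Coding for Computing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study coding for computing with maximal distortion on finite alphabets. We ask how much rate is lost when the quantizer is designed from the function and the support of the source alone, and the statistics are left to a Slepian--Wolf code. We give a necessary and sufficient condition for there to be no loss. In general, the asymptotic minimax loss per symbol, over dithered quantizers and arbitrary block sources, equals a single-letter capacity of the characteristic hypergraph. It is at most $\frac12\ln|\cX|$, where $\cX$ is the encoder's alphabet, and some real-valued functions come within one bit of this. If all input pairs are possible, relaxing the tolerance by an integer factor $k$ reduces the loss to at most $\frac{2}{k+2}\ln|\cX|$. For each $k$ we construct real-valued functions on arbitrarily large alphabets whose loss is at least $(\frac{2}{k+6}-o(1))\ln|\cX|$, even for i.i.d.\ sources. Hence the constant $2$ is optimal as $k$ grows.

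\section{Introduction}\label{sec:intro}
Suppose that an encoder observes $X\in\cX$ and a decoder observes $Y\in\cY$, where both alphabets are finite. The decoder must produce an estimate $\hat f$ of $f(X,Y)\in\mathbb R^d$ with
\[
\norm{f(X,Y)-\hat f}\le\eps
\]
in the Euclidean norm. A \emph{modular} scheme does this in two stages. A quantizer discards what is irrelevant to $f$, and a Slepian--Wolf code conveys the quantizer output at its conditional entropy given $Y$. Ideally, only the first stage depends on the function and only the second depends on the source statistics. This paper is about the cost of that separation.

For a known i.i.d.\ source, the optimal rate was found by Orlitsky and Roche for $\eps=0$ \cite{OR}. Basu, Seo and Varshney expressed it for every $\eps$ as the entropy of a hypergraph, the \emph{functional $\eps$-entropy} \cite{BSV,BSV2}. The coloring schemes of \cite{DSME,FM} have two stages, but in general the coloring is optimized for the joint distribution. For $\eps=0$, \cite{BSV} gives a sufficient condition under which a quantizer that ignores the probabilities is optimal, and remarks that a simple dichotomy in the spirit of Han and Kobayashi \cite{HK} does not seem to exist. For difference distortion measures, Ziv \cite{Ziv} bounded the loss of a source-independent quantizer, and Zamir \cite{Zamir} bounded the Wyner--Ziv rate loss by a minimax capacity. Both arguments add noise to the source, which has no evident meaning for a general function.

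We first show that the minimax loss per symbol tends to a single-letter quantity $C$, a hypergraph counterpart of Zamir's capacity (Thm.~\ref{thm:coding}). Here the quantizer may use a shared dither, and the source may be any block distribution within the given support. We also find the dichotomy: modular schemes are optimal for all sources with a given support exactly when the components of a certain graph are hyperedges (Thm.~\ref{thm:dich}).

Our main result concerns the size of the loss (Thms.~\ref{thm:upper} and~\ref{thm:lower}). It never exceeds $\frac12\ln|\cX|$, and it can be within one bit of that. Now suppose that all pairs $(x,y)$ are possible, and that the modular scheme is allowed tolerance $k\eps$, for an integer $k$, while competing with the optimal rate at tolerance $\eps$. Then the largest loss on large alphabets, as a fraction of $\ln|\cX|$, lies between
\[
\frac{2}{k+6}\qquad\text{and}\qquad\frac{2}{k+2}.
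\]
The lower bounds hold for real-valued functions, for quantizers of any blocklength, and for i.i.d.\ sources whose marginal $P_X$ is known. For functions of the form $f_1(x)+f_2(y)$, the worst-case fraction has order $1/k^2$ instead (Thm.~\ref{thm:markov} and Ex.~\ref{ex:cube}). The method also bounds the rate loss of separate encoding under expected distortion (Cor.~\ref{cor:loss}).

The upper bound replaces additive noise by a random walk on the hypergraph and telescopes entropies, as is done for random walks on groups \cite{KV}. A tradeoff of the same shape is familiar from sparse partitions and spanners \cite{AP,BS}, where clusters are balls around points of the space. The difficulty lies in the lower bound. For real-valued $f$, any set of \emph{diameter} $2k\eps$ is admissible, and such sets can be far larger than balls of radius $k\eps$ around source symbols. We control them by combining rank-metric codes \cite{DG,Schmidt} with the polynomial method \cite{Dvir,GK}.

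Sec.~\ref{sec:prelim} sets up the problem and Sec.~\ref{sec:coding} proves the coding theorem. Sec.~\ref{sec:schemes} gives the dichotomy and the upper bounds, Sec.~\ref{sec:tight} proves the lower bounds, and Sec.~\ref{sec:conc} concludes.

\section{Preliminaries and problem setting}\label{sec:prelim}
We record two standard tools and then define the loss of a modular scheme.

\subsection{Preliminaries and notations}
Rates are in nats. If a finite channel $\mu$ has capacity $c$, its optimal output distribution $\nu$ satisfies $D(\mu(\cdot|x)\|\nu)\le c$ for every input $x$ \cite[Thm.~4.5.1]{Gal}. The first lemma is from \cite{LE,LA}, and we include its short proof.

\begin{lemma}\label{lem:race}
Let $(Z_w)$ be independent unit exponential variables indexed by a finite set, and let $\mu,\nu$ be distributions on that set with $D(\mu\|\nu)<\infty$. Let $W$ minimize $Z_w/\mu(w)$, and let $K$ be the position of $W$ when the set is sorted by increasing $Z_w/\nu(w)$. Then $\E\ln K\le D(\mu\|\nu)+\ln2$. Moreover, any positive integer random variable $K$ with $\E\ln K\le a$, where $a>0$, has $H(K)\le a+\ln(a+1)+1$.
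\end{lemma}
\begin{proof}
We have $W\sim\mu$. Given $W=w$, the variable $Z_w$ has mean $\mu(w)$, and every other $Z_{w'}$ is at least a unit exponential independent of $Z_w$. So $w'$ precedes $w$ with probability at most $\nu(w')\mu(w)/\nu(w)$, and $\E[K|W=w]\le1+\mu(w)/\nu(w)$. Applying Jensen's inequality twice,
\[
\E\ln K\le D(\mu\|\nu)+\E\ln\big(1+\nu(W)/\mu(W)\big)\le D(\mu\|\nu)+\ln 2.
\]
For the last claim, bound $H(K)$ by the cross-entropy with the distribution proportional to $j^{-1-1/a}$, whose normalizing constant is at most $1+a$.
\end{proof}

\begin{lemma}\label{lem:single}
Let $(X_i,V_i)$, $i\le n$, be i.i.d.\ copies of $(X,V)$, and let $W^n$ be obtained from $X^n$ through a channel. Let $\bar W$ be obtained from $X$ through the average channel $\frac1n\sum_iP_{W_i|X_i}$. Then
\[
I(W^n;X^n|V^n)\ge nI(\bar W;X|V).
\]
If $W^n$ is a function of $X^n$ and an independent variable $Z$, the same lower bound holds for $H(W^n|V^n,Z)$.
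\end{lemma}
\begin{proof}
We have $H(X^n|V^n)=\sum_iH(X_i|V_i)$ and $H(X^n|W^n,V^n)\le\sum_iH(X_i|W_i,V_i)$. Also $W_i-X_i-V_i$ is a Markov chain, and $I(W;X|V)$ is convex in $P_{W|X}$. Finally, $H(W^n|V^n,Z)=I(W^n,Z;X^n|V^n)$.
\end{proof}

\subsection{Problem setting}
Fix $f$ and a set $S\subseteq\cX\times\cY$ of possible pairs, in which every $x$ appears. Write $S_y=\{x:(x,y)\in S\}$.

\begin{definition}[\cite{BSV}]
A nonempty set $w\subseteq\cX$ is a \emph{hyperedge} of the $\eps$-characteristic hypergraph $G_\eps$ if, for every $y$, the points $f(x,y)$ with $x\in w\cap S_y$ lie in a ball of radius $\eps$. The set of hyperedges is denoted by $\Gamma_\eps$.
\end{definition}

Singletons are hyperedges, and so are nonempty subsets of hyperedges. A \emph{source} of length $n$ is any distribution $P$ of $(X^n,Y^n)$ on $S^n$. Its benchmark rate is
\[
R_n(P)=\min_{\substack{W^n-X^n-Y^n\\ X_i\in W_i\in\Gamma_\eps}}I(W^n;X^n|Y^n).
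\]
For $n=1$ this is the functional $\eps$-entropy $H_{G_\eps}(X|Y)$, and Lemma~\ref{lem:single} gives $R_n(P)=nH_{G_\eps}(X|Y)$ for an i.i.d.\ source. When that source has support $S$, $H_{G_\eps}(X|Y)$ is the least rate at which $f$ can be computed within $\eps$ with vanishing average symbol-error probability \cite{BSV}.

\begin{definition}
A \emph{quantizer} of length $n$ and tolerance $\eps'\ge\eps$ is a map $\phi:\cX^n\to\Gamma_{\eps'}^n$ whose $i$th output always contains the $i$th input. The map may depend on a dither $Z$ that is independent of the source and known to the decoder. Its \emph{loss} on $P$ is
\[
L(\phi,P)=H(\phi(X^n)|Y^n,Z)-R_n(P),
\]
and the \emph{minimax loss} is $L_n(\eps,\eps')=\inf_\phi\max_PL(\phi,P)$.
\end{definition}

A decoder that knows $\phi(X^n)$ and $Y^n$ computes every $f(X_i,Y_i)$ within $\eps'$. The first term of the loss is the rate of an ideal Slepian--Wolf stage. The loss is continuous in $P$, so restricting to sources with support exactly $S^n$ does not change its supremum.

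\section{Coding theorem and universal quantization scheme}\label{sec:coding}
In this section we reduce the minimax loss to a finite convex problem.

\begin{definition}
A \emph{cell} is a hyperedge in $\Gamma_\eps$ that is contained in some $S_y$. The \emph{price of modularity} is
\begin{equation}\label{eq:C}
C(\eps,\eps')=\min_\mu\max_{P_{EX}}I(W;X|E)=\max_{P_{EX}}\min_\mu I(W;X|E).
\end{equation}
Here $E$ is a random cell containing $X$, the chain $E-X-W$ is Markov, and $\mu=P_{W|X}$ ranges over channels that map each $x$ to hyperedges in $\Gamma_{\eps'}$ containing $x$.
\end{definition}

The two expressions agree by the minimax theorem, since $I(W;X|E)=H(W|E)-H(W|X)$ is continuous, convex in $\mu$ and concave in $P_{EX}$. For fixed $\mu$, the maximum is the largest capacity of $\mu$ when its input is restricted to one cell.

\begin{theorem}\label{thm:coding}
Let $0\le\eps\le\eps'$ and $C=C(\eps,\eps')$. For every $n\ge1$,
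\[
nC\le L_n(\eps,\eps')\le nC+\ln(nC+1)+3.
\]
\end{theorem}
\begin{proof}
We begin with the upper bound. Given $P$, let $W^n$ attain $R_n(P)$, independently of the dither. Then $E_i=W_i\cap S_{Y_i}$ is a cell containing $X_i$. For every quantizer we have $I(\phi(X^n);W^n|Y^n,Z)\le R_n(P)$, and therefore
\begin{equation}\label{eq:basic}
L(\phi,P)\le H(\phi(X^n)|E^n,Z).
\end{equation}
Let $\mu$ attain the first expression in \eqref{eq:C}. For each cell $e$, choose $\nu_e$ with $D(\mu(\cdot|x)\|\nu_e)\le C$ for all $x\in e$. Let the dither consist of independent unit exponentials $Z_{w^n}$, and put
\[
\phi(x^n)=\arg\min_{w^n}\ Z_{w^n}\Big/\prod_i\mu(w_i|x_i).
\]
This quantizer does not depend on $P$. Let $K$ be the position of $\phi(X^n)$ in the order determined by $\nu=\prod_i\nu_{E_i}$. Lemma~\ref{lem:race}, applied conditionally on $(X^n,E^n)$, gives $\E\ln K\le nC+\ln2$. Since $\phi(X^n)$ is a function of $(K,E^n,Z)$, the right side of \eqref{eq:basic} is at most $H(K)\le nC+\ln(nC+1)+3$.

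For the lower bound, let $P_{EX}$ attain the second expression in \eqref{eq:C}, and draw $n$ independent copies. For any quantizer, Lemma~\ref{lem:single} gives $H(\phi(X^n)|E^n,Z)\ge nC$. Hence the same bound holds conditionally on some value $E^n=e^n$. Let $P$ be the source in which $X^n$ has this conditional law and each $Y_i$ is a constant $y_i$ with $e_i\subseteq S_{y_i}$. The constant choice $W^n=e^n$ shows that $R_n(P)=0$, so $L(\phi,P)\ge nC$.
\end{proof}

Long blocks gain little. If the quantizer for $n=1$ is applied to each symbol, then by \eqref{eq:basic} it loses at most $C+\ln(C+1)+3$ per symbol on every source.

\section{Towards modular schemes with small loss}\label{sec:schemes}
We first decide when the price is zero, and then bound it for every function.

\subsection{Optimal modular schemes}
Call two distinct symbols $x,x'$ \emph{adjacent} if $\{x,x'\}$ is a cell. This means that they can be merged, and that some value of $Y$ fails to tell them apart.

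\begin{condition}\label{cond}
Every connected component of the adjacency graph belongs to $\Gamma_\eps$.
\end{condition}

Checking this requires only pairwise comparisons and one enclosing ball for each component and each $y$. The hyperedges need not be listed.

\begin{theorem}\label{thm:dich}
For any $f$, $S$ and $\eps\ge0$, the following are equivalent.
\begin{enumerate}
\item[(i)] Cond.~\ref{cond} holds.
\item[(ii)] One deterministic symbolwise quantizer of tolerance $\eps$ has zero loss on every source of every length.
\item[(iii)] $C(\eps,\eps)=0$.
\item[(iv)] For every $P_{XY}$ with support $S$, some deterministic symbolwise quantizer of tolerance $\eps$, possibly depending on $P_{XY}$, has $H(\phi(X)|Y)=H_{G_\eps}(X|Y)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (i), map each symbol to its component. This map is constant on every cell, so \eqref{eq:basic} gives (ii). Statement (ii) implies (iv), and it implies (iii) by Thm.~\ref{thm:coding}. Under (iii), an optimal $\mu$ has equal rows at adjacent symbols, and hence throughout each component. Any hyperedge in the support of that common row contains the component, which gives (i).

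It remains to show that (iv) fails when (i) fails. Let $A$ be a smallest connected set that is not a hyperedge. Then $|A|\ge3$, and every connected proper subset of $A$ is a hyperedge. Let $P_0$ be uniform on $S\cap(A\times\cY)$.

A deterministic quantizer partitions $A$ into hyperedges. Split each part into its connected pieces. Two members of a hyperedge that share a possible $y$ are adjacent, so the piece is a function of the part and $Y$. Thus splitting does not change the rate under $P_0$.

There are at least two pieces, so a smallest piece $B$ has $|B|+1<|A|$. Choose $x\in A\setminus B$ adjacent to a member of $B$. Then $B\cup\{x\}$ is a hyperedge. Use it in place of $B$, and move $x$ to it with probability $\theta$. As $\theta\to0$, the quantity $I(W;X|Y)=H(W|Y)-H(W|X)$ changes by
\[
\Big(\sum_{y:\,P_0(B\times\{y\})=0}P_0(x,y)-P_0(x)\Big)\,\theta\ln\frac1\theta+O(\theta).
\]
The bracket is negative because $x$ shares a possible $y$ with a member of $B$. So each of the finitely many quantizers is strictly beaten under $P_0$ by some test channel. Extend these channels by singletons outside $A$. By continuity, the strict inequalities persist for a source near $P_0$ with support $S$.
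\end{proof}

Cond.~\ref{cond} holds whenever the maximal hyperedges are disjoint, which is the situation obtained in \cite{OR,BSV}. It is strictly weaker.

\begin{example}
Let $\cX=\{1,2,3,4\}$, $\cY=\{1,2,3\}$, $S_y=\{y,y+1\}$ and $\eps=0$, and let $f(x,y)$ indicate whether $x\ge3$. The maximal hyperedges $\{1,2,4\}$ and $\{1,3,4\}$ overlap. The components are $\{1,2\}$ and $\{3,4\}$, so one modular scheme is optimal for every source.
\end{example}

\subsection{Random-walk quantization}
By the second form of \eqref{eq:C}, it is enough to find a good channel for each given pair $(E,X)$. Define the Markov chain
\begin{equation}\label{eq:walk}
E_0,\ X_0,\ E_1,\ X_1,\ E_2,\ \dots
\end{equation}
by drawing $(E_0,X_0)$ from $P_{EX}$ and then applying $P_{E|X}$ and $P_{X|E}$ alternately.

\begin{lemma}\label{lem:walk}
For any pair $(E,X)$ on finite alphabets and any $m\ge1$,
\[
I(X_0;E_m|E_0)\le\frac{H(X)}{m+1}.
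\]
\end{lemma}
\begin{proof}
Write $c$ for the left side, $a_j=I(X_0;X_j)$ and $b_j=I(X_0;E_j)$. Reversing the chain gives $I(E_0;X_j)=b_{j+1}$. By data processing,
\[
c\le I(X_0;X_j|E_0)=a_j-b_{j+1}\qquad(0\le j<m).
\]
Also $c=b_m-I(E_0;E_m)\le b_m$. Add these $m+1$ inequalities and use $a_j\le b_j$ for $j\ge1$. This gives $(m+1)c\le a_0=H(X)$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $f$ and $S$, we have $C(\eps,\eps)\le\frac12\ln|\cX|$. If $S=\cX\times\cY$, then for every integer $k\ge1$,
\[
C(\eps,k\eps)\le\frac{\ln|\cX|}{\lceil k/2\rceil+1}\le\frac{2\ln|\cX|}{k+2}.
\]
\end{theorem}
\begin{proof}
Fix $P_{EX}$ and run the chain \eqref{eq:walk}. The cell $E_1$ is a hyperedge containing $X_0$, so $W=E_1$ proves the first claim.

For the second, let $m=\lceil k/2\rceil$. For each cell $e$ and each $y$, let $o(e,y)$ be the center of a ball of radius $\eps$ containing $\{f(x,y):x\in e\}$. The symbols $X_{j-1}$ and $X_j$ lie in a common cell, so their function values are within $2\eps$ for every $y$. Since $X_{m-1}\in E_m$,
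\[
\norm{f(X_0,y)-o(E_m,y)}\le(2m-1)\eps\le k\eps\qquad\text{for all }y.
\]
Thus $W=\{x:\norm{f(x,y)-o(E_m,y)}\le k\eps\text{ for all }y\}$ belongs to $\Gamma_{k\eps}$ and contains $X_0$. It is a function of $E_m$, so Lemma~\ref{lem:walk} applies.
\end{proof}

\subsection{Functions with Euclidean geometry}
Let $S=\cX\times\cY$ and $\rho(x,x')=\max_y\norm{f(x,y)-f(x',y)}$. The proof above allowed the walk to move at linear speed in $\rho$, but it is often slower. Following Ball \cite{Ball}, say that $\rho$ has \emph{Markov type} $\alpha\in[1,2]$ with constant $M\ge1$ if every stationary reversible chain on $\cX$ satisfies
\[
\E\rho(X_0,X_m)^\alpha\le M^\alpha m\,\E\rho(X_0,X_1)^\alpha\qquad\text{for all }m.
\]
Euclidean distances have Markov type $2$ with constant $1$ \cite{Ball}. This covers $f(x,y)=f_1(x)+f_2(y)$ in every dimension $d$.

\begin{theorem}\label{thm:markov}
Suppose that $S=\cX\times\cY$, $\eps>0$, and $\rho$ has Markov type $\alpha$ with constant $M$. Then $C(\eps,k\eps)\le c_0(M/k)^\alpha\ln|\cX|$ for all $k\ge1$, where $c_0$ is an absolute constant.
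\end{theorem}
\begin{proof}
Assume $|\cX|\ge2$ and let $m=\lfloor\frac12(k/4M)^\alpha\rfloor$. If $m=0$, the bound $C\le\ln|\cX|$ suffices. Otherwise put $\delta=\ln|\cX|/(m+1)$ and $\Delta=m(2M\eps)^\alpha$. For channels $\mu$ from $\cX$ to $\cX$, consider
\[
I(W;X|E)/\delta+\E\rho(X,W)^\alpha/\Delta.
\]
For each $P_{EX}$, the choice $W=X_m$ in \eqref{eq:walk} makes this at most $2$. By the minimax theorem, one $\mu$ does so for all $P_{EX}$. Its capacity on each cell is at most $2\delta$. Since singletons are cells, it also satisfies $\E[\rho(x,W)|X=x]\le(2\Delta)^{1/\alpha}\le k\eps/2$ for all $x$.

We now make the tolerance hold surely. Put $\tau_x(w)=(1-\rho(x,w)/(k\eps))_+$, and let $\mu'(\cdot|x)$ be the normalization of $a(w)=\mu(w|x)\tau_x(w)^2$. By Jensen's inequality, $a$ has mass at least $1/4$. Every output $w$ is now within $k\eps$ of $x$, so it can be relabeled by the hyperedge $\{x':\rho(x',w)\le k\eps\}$.

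Fix a cell $e$, and choose $\nu$ with $D(\mu(\cdot|x)\|\nu)\le2\delta$ for all $x\in e$. Let $\tau_e=\max_{x\in e}\tau_x$, so that $0\le\tau_e-\tau_x\le2/k$ for $x\in e$. Let $\nu'$ be the normalization of $b=\nu\tau_e^2$. The function $g(r)=r\ln r-r+1$ satisfies $(1-\sqrt r)^2\le g(r)\le(1-r)^2$ and increases on $[1,\infty)$. Treating $r\sigma^2\ge1$ and $r\sigma^2<1$ separately gives
\[
g(r\sigma^2)\le8g(r)+8(1-\sigma)^2\qquad(r\ge0,\ 0\le\sigma\le1).
\]
With $r=\mu(w|x)/\nu(w)$ and $\sigma=\tau_x(w)/\tau_e(w)$, we obtain for $x\in e$
\[
\tfrac14D(\mu'(\cdot|x)\|\nu')\le\sum_{w:\,b(w)>0}b(w)\,g\Big(\frac{a(w)}{b(w)}\Big)\le16\delta+\frac{32}{k^2}.
\]
The first inequality holds because the sum equals $|a|D(\mu'(\cdot|x)\|\nu')+|b|g(|a|/|b|)$, where $|\cdot|$ denotes total mass. So $\mu'$ has capacity at most $64\delta+128/k^2$ on every cell, and $\delta\le32(M/k)^\alpha\ln|\cX|$.
\end{proof}

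\begin{example}\label{ex:cube}
The order $1/k^2$ is attained. Let $\cX=\{0,1\}^d$ with $d\ge4k^2$, and take $f(x,y)=x$, $s=\lfloor d/(4k^2)\rfloor$ and $\eps=\sqrt s/2$. Let $X$ be uniform, and let $E$ be the subcube through $X$ with $s$ random free coordinates. A hyperedge in $\Gamma_{k\eps}$ has Hamming diameter at most $d/4$. Hence
\[
H(X|W,E)\le\frac sd\sum_{i=1}^dH(X(i)|W)\le s\,h(1/4),
\]
where $X(i)$ is the $i$th bit and $h$ is the binary entropy. It follows that $C(\eps,k\eps)\ge s(\ln2-h(1/4))\ge0.13\,s$.
\end{example}

\subsection{Expected distortion and several encoders}
Lemma~\ref{lem:walk} is not specific to maximal distortion. Consider an i.i.d.\ source $(X^{(1)},\dots,X^{(J)},Y)$ on finite alphabets. Encoder $j$ sees $X^{(j)}$ and the decoder sees $Y$. Each $X^{(j)}$ must be reproduced, in a finite alphabet, with expected distortion at most $D_j$ under a measure $d_j$. Let $R_{\rm sep}(\mathbf D)$ be the least sum rate. Let $R_{\rm joint}(\mathbf D)$ be the least rate of a single encoder that sees all sources and also $Y$.

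\begin{corollary}\label{cor:loss}
For arbitrary distortion measures, $R_{\rm sep}(\mathbf D)\le R_{\rm joint}(\mathbf D)+\frac12\sum_jH(X^{(j)})$. If every $d_j$ is a metric, then for each integer $m\ge1$,
\[
R_{\rm sep}((2m-1)\mathbf D)\le R_{\rm joint}(\mathbf D)+\frac1{m+1}\sum_jH(X^{(j)}).
\]
\end{corollary}
\begin{proof}
Write $\mathbf X$ for the tuple of sources. Let $\mathbf E$ be reproductions that meet $\mathbf D$ and attain the conditional rate-distortion function, so that $R_{\rm joint}(\mathbf D)=I(\mathbf E;\mathbf X|Y)$. Independently for each $j$, run \eqref{eq:walk} from $(E^{(j)},X^{(j)})$ and put $W^{(j)}=E^{(j)}_m$. Its expected distortion is at most $D_j$ if $m=1$, and at most $(2m-1)D_j$ for a metric. Each $W^{(j)}$ is generated from $X^{(j)}$ alone, so Berger--Tung coding achieves the sum rate $I(\mathbf W;\mathbf X|Y)$ \cite[Ch.~12]{EK}. Finally,
\[
I(\mathbf W;\mathbf X|Y)-I(\mathbf E;\mathbf X|Y)\le I(\mathbf W;\mathbf X|\mathbf E,Y)\le\sum_jI(W^{(j)};X^{(j)}|E^{(j)}),
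\]
and Lemma~\ref{lem:walk} bounds each term.
\end{proof}

\section{Worst-case behavior of $C(\eps,k\eps)$}\label{sec:tight}
We now show that the constants $\frac12$ and $2$ in Thm.~\ref{thm:upper} are optimal. Say that a function $f$, with $S=\cX\times\cY$, \emph{forces loss $\beta$ at slack $k$} if the following holds. For every $n$ and every quantizer $\phi$ of length $n$ and tolerance $k\eps$, some i.i.d.\ source $P$ with full support and uniform $X$ has $L(\phi,P)\ge n\beta$. By Thm.~\ref{thm:coding}, this implies $C(\eps,k\eps)\ge\beta$.

\begin{theorem}\label{thm:lower}
Let $\eps>0$.
\begin{enumerate}
\item[(a)] For every prime power $q$, some real-valued function with $|\cX|=q^2$ forces loss $\frac12\ln|\cX|-\ln2$ at slack $1$.
\item[(b)] For every integer $k\ge1$ and every $\gamma>0$, there are real-valued functions with arbitrarily large $|\cX|$ that force loss
\[
\Big(\frac1{\lfloor k/2\rfloor+3}-\gamma\Big)\ln|\cX|\ \ge\ \Big(\frac2{k+6}-\gamma\Big)\ln|\cX|
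\]
at slack $k$.
\end{enumerate}
\end{theorem}

\subsection{Functions from families of partitions}
Let $(\pi_c)$ be a finite family of maps on $\cX$. Join distinct symbols $x,x'$ if $\pi_c(x)=\pi_c(x')$ for some $c$. In the rest of this section, distances and diameters refer to this graph.

\begin{lemma}\label{lem:reduce}
Let $X$ be uniform on $\cX$. Suppose that for every random set $W\ni X$ of diameter at most $k$, the average of $I(W;X|\pi_c(X))$ over $c$ exceeds $\beta$. Then
\[
f(x,y)=2\eps\min\{\operatorname{dist}(x,y),\,k+1\},\qquad\cY=\cX,
\]
forces loss $\beta$ at slack $k$.
\end{lemma}
\begin{proof}
The sets in $\Gamma_{k\eps}$ are exactly those of diameter at most $k$. One direction is the triangle inequality, and the other follows by taking $y$ in the set. Likewise, every fiber of $\pi_c$ belongs to $\Gamma_\eps$.

Let $Y_c$ be a fixed representative of the fiber of $\pi_c$ containing $X$, replaced with probability $\theta$ by an independent uniform symbol. Then $(X,Y_c)$ has full support. Using the fiber as the hyperedge shows that $H_{G_\eps}(X|Y_c)\to0$ as $\theta\to0$.

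Given a quantizer, let $\bar W$ be its average channel from Lemma~\ref{lem:single}, which depends on neither $c$ nor $\theta$. For some $c$ we have $I(\bar W;X|\pi_c(X))>\beta$. The loss per symbol on $(X,Y_c)$ is at least $I(\bar W;X|Y_c)-H_{G_\eps}(X|Y_c)$, and this exceeds $\beta$ for small $\theta$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}(a)]
Let $\cX=\F_q^2$ and $\pi_c(z,u)=z+cu$ for $c\in\F_q$. Two distinct points are joined exactly when their second coordinates differ, and then for a single $c$. So a set $W$ of diameter at most $1$ has at most $q$ points. On average over $c$, it has at most $1+(q-1)/q<2$ points in the fiber of $X$. By Jensen's inequality, the average of $H(X|W,\pi_c(X))$ is less than $\ln2$. Since $H(X|\pi_c(X))=\ln q$, Lemma~\ref{lem:reduce} applies.
\end{proof}

\subsection{Three algebraic lemmas}
For part (b) we replace $u$ in $z+cu$ by a quadratic vector $v(u)$. Fix $k$ and $\eta\in(0,1)$. Let $t=\lfloor k/2\rfloor+1$, so that $2t\ge k+1$. Let $\ell>2t$ be odd, let $p$ be prime, and put
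\[
q=p^\ell,\qquad d_0=t\ell,\qquad d_1=\ell+\lceil\eta\ell\rceil,\qquad s=\lfloor2t\ell/\eta\rfloor+1.
\]
Identify $\F_q$ with $\F_p^\ell$. With $j_0=(\ell+1)/2$, define
\[
Q_0(u)=\big(u^{1+p^{j}}\big)_{j_0\le j<j_0+t}\in\F_q^t=\F_p^{d_0}.
\]
The first lemma is the distance property of rank-metric codes of Delsarte--Goethals type \cite{DG,Schmidt}. It is the source of the factor $2$, since $t$ coordinates control $2t$ terms.

\begin{lemma}\label{lem:rank}
If $c_1,\dots,c_{2t}\in\F_p$ and $\sum_ic_iQ_0(u_i)=0$, then $\sum_ic_iQ(u_i)=0$ for every quadratic form $Q$ on $\F_p^\ell$.
\end{lemma}
\begin{proof}
Put $\sigma_j=\sum_ic_iu_i^{1+p^j}$. Since $\sigma_{\ell-j}=\sigma_j^{p^{\ell-j}}$ and $\ell-j_0=j_0-1$, we have $\sigma_j=0$ for the $2t$ consecutive indices $j_0-t\le j<j_0+t$.

Write the $\F_p$-tensor $\sum_ic_iu_i\otimes u_i$ as $\sum_{i\le r}a_i\otimes b_i$, where $r\le2t$ and the $b_i$ are linearly independent over $\F_p$. Then $\sigma_j=\sum_ia_ib_i^{p^j}$. For $r$ consecutive values of $j$, the matrix $(b_i^{p^j})$ is the Moore matrix of $r$ independent elements, so it is invertible. Thus every $a_i$ is zero, and the tensor vanishes. A quadratic form in $u$ is a linear function of $u\otimes u$, which proves the claim.
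\end{proof}

\begin{lemma}\label{lem:random}
There is a map $Q_1:\F_p^\ell\to\F_p^{d_1}$, with quadratic forms as coordinates, such that for every $\F_p$-linear $T:\F_p^{d_0}\to\F_p^{d_1}$ the set
\[
U_T=\{u:Q_1(u)=TQ_0(u)\}
\]
has at most $K_0=2^\ell p^{1+\sqrt{2s}}$ elements.
\end{lemma}
\begin{proof}
Choose the forms independently and uniformly. If evaluation at $u_1,\dots,u_s$ gives linearly independent functionals on quadratic forms, then $Q_1(u_1),\dots,Q_1(u_s)$ are independent and uniform. The probability that some $U_T$ contains such a tuple is therefore at most
\[
p^{d_0d_1+\ell s-d_1s}\le p^{2t\ell^2-\eta\ell s}<1.
\]
Fix $Q_1$ for which this does not occur. On each $U_T$, the quadratic forms then span a space of functions of dimension less than $s$.

Order the monomials by degree and then lexicographically. Keep those that, as functions on $U_T$, are not combinations of earlier ones. Exactly $|U_T|$ monomials are kept, their exponents are less than $p$, and every divisor of a kept monomial is kept. A kept monomial involving $r$ variables has $\binom r2$ squarefree quadratic divisors, which are independent on $U_T$. Hence $\binom r2<s$, so $r\le1+\sqrt{2s}$. There are at most $K_0$ such monomials.
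\end{proof}

The last lemma says that any function on a subset of $\F_p^{d_0}$ has a derivative at some point, valid along all lines through that point on which the function is often affine. Differentiating a polynomial that vanishes on lines is an idea from the solution of the joints problem \cite{GK}.

\begin{lemma}\label{lem:diff}
Let $p$ be sufficiently large in terms of $d_0$, $d_1$ and $\eta$. Let $B\subseteq\F_p^{d_0}\times\F_p^{d_1}$ be a nonempty set whose projection to $\F_p^{d_0}$ is injective. Then there are $b\in B$ and a linear map $T$ such that every line through $b$ with at least $\eta p$ points in $B$ has a direction of the form $(v_0,Tv_0)$.
\end{lemma}
\begin{proof}
Write points as $(\xi,\zeta)$. Put
\[
r=\lceil2d_0d_1/\eta\rceil,\qquad R=r^{d_0},\qquad a=\lceil p/r\rceil,\qquad\Lambda=d_0a+R.
\]
For large $p$ we have $R<p$ and $d_1\Lambda<\eta p$.

We claim that for each nonempty $B'\subseteq B$ and each $i\le d_1$, some polynomial $F(\xi,\zeta_i)$ of degree at most $\Lambda$ vanishes on $B'$, while $\partial F/\partial\zeta_i$ is nonzero somewhere on $B'$. Let $\mathcal V$ be the space of functions on $B'$ spanned by monomials in $\xi$ with all exponents less than $a$. By injectivity, every function on $B'$ is a polynomial in $\xi$ with exponents less than $p\le ra$. Dividing each exponent by $a$ with remainder shows that $|B'|\le R\dim\mathcal V$. Therefore the linear map
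\[
\mathcal V^{R+1}\to\F_p^{B'},\qquad(g_0,\dots,g_R)\mapsto\sum_jg_j\zeta_i^j,
\]
has a nonzero kernel. This gives a polynomial $F$ that vanishes on $B'$, and a point $(\xi,\zeta)\in B'$ for which $F(\xi,\cdot)$ is not the zero polynomial. Since $R<p$, some $\zeta_i$-derivative of $F$ is nonzero at that point. Take the lowest-order derivative that does not vanish on all of $B'$, and replace $F$ by the derivative just before it. This proves the claim.

Starting from $B_0=B$, apply the claim to $B_{i-1}$ and $i$ to obtain $F_i$, and let
\[
B_i=\{b\in B_{i-1}:(\partial F_i/\partial\zeta_i)(b)\ne0\}.
\]
All these sets are nonempty. Choose $b\in B_{d_1}$, and consider a line through $b$ with direction $(v_0,v_1)$ and at least $\eta p$ points in $B$. Each $\partial F_j/\partial\zeta_j$ is nonzero at $b$, so it has at most $\Lambda$ zeros on the line. The line thus has at least $\eta p-(d_1-1)\Lambda>\Lambda$ points in $B_{i-1}$, and $F_i$ restricts to the zero polynomial on it. Differentiating along the line at $b$ gives
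\[
\nabla_\xi F_i(b)\cdot v_0+\frac{\partial F_i}{\partial\zeta_i}(b)\,v_{1,i}=0\qquad(1\le i\le d_1).
\]
These equations express $v_1$ as a linear function of $v_0$ that does not depend on the line.
\end{proof}

\subsection{The construction}
\begin{proof}[Proof of Thm.~\ref{thm:lower}(b)]
Choose $\ell\ge1/\eta$ so large that $1+\sqrt{2s}\le\eta\ell$. Then choose $p$ so large that Lemma~\ref{lem:diff} applies and $\ln(2K_0)<2\eta\ln q$. With $v(u)=(Q_0(u),Q_1(u))$, define
\[
\cX=\F_p^{d_0+d_1}\times\F_q,\qquad\pi_c(z,u)=z+c\,v(u)\quad(c\in\F_p).
\]
Then $|\cX|\le q^{t+2+2\eta}$. Every fiber of $\pi_c$ has $q$ elements, one for each value of $u$. For $u\ne0$, the $p$ points $\pi_c(z,u)$ form a line with direction $v(u)$.

Let $w\subseteq\cX$ have diameter at most $k$, and put
\[
B_w=\{\pi_c(x):x\in w,\ c\in\F_p\}.
\]
Any two members of $w$ are linked by a path of at most $k+1$ symbols, in which consecutive symbols have a common image under some $\pi_c$. So the difference of two points of $B_w$ is a sum of at most $k+1\le2t$ terms $c_iv(u_i)$. By Lemma~\ref{lem:rank}, if its first $d_0$ coordinates vanish, then so do the others. Thus $B_w$ projects injectively to $\F_p^{d_0}$.

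Apply Lemma~\ref{lem:diff} to $B_w$, delete the point $b$ that it supplies, and call the corresponding linear map $T(w,b)$. Repeat on the remaining set until it is empty. Now let $x=(z,u)\in w$ with $u\ne0$. Its line initially lies entirely in $B_w$. All but at most $\eta p$ of its points are deleted while at least $\eta p$ of them remain. Hence
\begin{equation}\label{eq:list}
u\in U_{T(w,\pi_c(x))}\qquad\text{for at least $(1-\eta)p$ values of $c$.}
\end{equation}
This also holds for $u=0$, which belongs to every $U_T$.

Let $X$ be uniform, let $W\ni X$ be any random set of diameter at most $k$, and choose $c$ uniformly and independently. By \eqref{eq:list} and Lemma~\ref{lem:random}, the triple $(W,c,\pi_c(X))$ determines a list of at most $K_0$ symbols that contains $X$ with probability at least $1-\eta$. It always confines $X$ to $q$ symbols. Therefore
\[
\frac1p\sum_cI(W;X|\pi_c(X))\ge\ln q-\ln2-\ln K_0-\eta\ln q>(1-3\eta)\ln q.
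\]
By Lemma~\ref{lem:reduce}, for $\eta<1/3$ some real-valued function on this alphabet forces loss $\frac{1-3\eta}{t+2+2\eta}\ln|\cX|$ at slack $k$. Since $t+2=\lfloor k/2\rfloor+3$, the theorem follows by taking $\eta$ small.
\end{proof}

\section{Conclusion}\label{sec:conc}
Separating the function from the source statistics is free for all sources with a given support exactly under Cond.~\ref{cond}. In general its asymptotic minimax cost is the capacity \eqref{eq:C}, which can reach, but never exceed, about half of the uncompressed rate. With full support, relaxing the tolerance by a large factor $k$ reduces the worst-case cost to about $2/k$ of the uncompressed rate, and no quantizer improves this constant for all real-valued functions.

Two questions remain. For fixed $k\ge2$, we have only placed the worst-case coefficient of $\ln|\cX|$ between $1/(\lfloor k/2\rfloor+3)$ and $1/(\lceil k/2\rceil+1)$. Also, \eqref{eq:C} may have exponentially many variables, and we have not shown that its optimal channel can be found efficiently.

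\end{document}
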